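# MAP Complexity for Arbitrary Tables on Sparse Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP asks for the most likely joint state of selected variables of a Bayesian network, with the other unobserved variables summed out. Park proved that it is $\mathrm{NP}^{\mathrm{PP}}$-complete, using networks whose conditional probability tables are logic gates.

We show that any table will do, provided it depends on at least two parents. For every such table, over any finite domains, MAP with soft evidence is $\mathrm{NP}^{\mathrm{PP}}$-complete on planar two-layer networks in which all leaves have that table and each root has at most three children. A dichotomy for tables and topology together follows. For noisy-OR networks, ordinary evidence suffices.

In these networks the summed variables cannot be forced to evaluate a formula. The reduction instead has the MAP variables announce the values of certain sums, and it penalizes every inaccurate announcement.

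## 1 Introduction

A MAP query names some variables of a Bayesian network and asks which of their joint states is most probable given the evidence. In a diagnostic network, for example, the roots are faults, the leaves are findings, and only some of the faults may be of interest. Answering the query means maximizing over these and summing over the rest.

Park [11] proved that MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete by turning a Boolean formula into a network. Park and Darwiche [12, Theorem 2] extended this to Boolean networks of depth 2 with no evidence and with all parameters close to $1/2$. Their theorem does not restrict degree or require planarity, and both reductions design their own tables. Networks defined by restricted logical connectives were studied by Mauá, de Campos and Cozman [10] for MAP, and by Cozman and Mauá [4] for inference. On networks of bounded treewidth MAP lies in NP, and de Campos [5, 6] gives sharper results there.

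In an application the table is dictated by the model, and the graph is often sparse. One might hope that some tables, or some combinations of a table and a sparse topology, lower the complexity. We show that, with free priors and soft evidence, every table that combines two causes already has the full complexity on planar networks with three children per root. To our knowledge this was not known. Unlike the theorem of [12], ours uses evidence.

The usual way to exploit a weak interaction is to repeat it until it acts as a hard constraint, as in the classification of counting problems by Bulatov et al. [3]. Bounded degree rules this out. Moreover, for some tables summation yields only log-supermodular factors, a class that is closed under products and marginalization [3] and cannot express negation. Our proof needs neither hard constraints nor negation among the summed variables.

Section 2 states the main theorem, reduces it to a theorem about spin systems, and derives its consequences. Section 3 proves the theorem about spin systems.

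## 2 MAP Complexity for a Fixed Table

We first fix terminology, then treat a single table, and then turn to classes of networks.

### 2.1 Complexity Review

All input numbers are rational and written in binary. Hardness refers to polynomial-time many-one reductions. The decision version of MAP asks whether $\Pr(\mathbf x,\mathbf e)>\theta$ for some state $\mathbf x$ of the MAP variables. It belongs to $\mathrm{NP}^{\mathrm{PP}}$ [11].

Let $\phi$ be a Boolean formula in $n$ variables. For $x\in\{0,1\}^k$, let $N(x)$ be the number of satisfying assignments whose first $k$ values are $x$. The problem E-MAJSAT asks: *is $N(x)>2^{n-k-1}$ for some $x$?* It is $\mathrm{NP}^{\mathrm{PP}}$-complete [9].

*Soft evidence* on a variable $Y$ is a likelihood vector $\lambda$ with entries in $[0,1]$. It stands for an observed Boolean child of $Y$ whose observed value has probability $\lambda(y)$ given $Y=y$. A parent is *essential* for a table $T$ if changing that parent alone can change the distribution of the child. A *$T$-network* consists of roots, each with its own prior, and leaves, each with table $T$ and with roots as parents.

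A *spin system* is a graph with a Boolean variable $z_v$ at each vertex, a *field* $f_v>0$ at each vertex, and a *coupling* $\chi_{uv}>0$ on each edge. An assignment has weight
$$\prod_v f_v^{z_v}\prod_{uv}\chi_{uv}^{z_uz_v}.$$
Each vertex is either *MAP* or *hidden*. The *value* of the system is obtained by summing the weight over the hidden vertices and then maximizing over the MAP vertices. We often write $v$ for $z_v$.

Every positive $2\times2$ matrix $B$ satisfies
$$B_{uv}=B_{00}\Big(\frac{B_{10}}{B_{00}}\Big)^{u}\Big(\frac{B_{01}}{B_{00}}\Big)^{v}\chi^{uv},\qquad \chi=\frac{B_{00}B_{11}}{B_{01}B_{10}}. \tag{1}$$
Thus, up to a constant and two fields, $B$ is an edge whose coupling is the *cross ratio* $\chi$. The sign of $\chi-1$ is the sign of $\det B$.

### 2.2 MAP Complexity for an Arbitrary Table

**Theorem 1** *Let $T$ be any table, over any finite domains, with at least two essential parents. There are likelihood vectors $\lambda,\lambda'$ and a constant $c_T>0$ such that MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete on $T$-networks satisfying all of the following:*

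1. *The network is planar.*
2. *Every root has at most three children.*
3. *Every leaf carries soft evidence $\lambda$ or $\lambda'$.*
4. *Every nonzero prior probability is at least $c_T$.*

The proof has two ingredients. The first is proved in Section 3.

**Theorem 2** *Fix rationals $a>1>b>0$. It is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether the value of a spin system exceeds a given threshold, even when:*

- *the graph is planar and bipartite, with maximum degree three;*
- *every coupling is $a$ or $b$, and $b$ occurs only between two MAP vertices;*
- *every field lies in $[a^{-c},a^{c}]$, where $c$ is an absolute constant.*

The second ingredient extracts both kinds of edge from $T$.

**Lemma 3** *Let $T$ have at least two essential parents. One can choose two parents, name two states of each $0$ and $1$, fix all other parents, and choose likelihood vectors $\lambda,\lambda'$, so that as matrices indexed by $(u,v)$:*

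1. *$\sum_y\lambda(y)T(y|u,v)$ is positive and has positive determinant.*
2. *One of $\sum_y\lambda'(y)T(y|u,v)$ and $\max_y\lambda'(y)T(y|u,v)$ is positive and has negative determinant.*

*Proof:* Call a restriction to two states of each of two parents a *face*. We claim that $T$ depends on both parents of some face. Suppose not. Take an essential parent, two of its states $p,p'$, and a state $z$ of the other parents with $T(\cdot|p,z)\ne T(\cdot|p',z)$. Changing one coordinate of $z$ changes neither row, since otherwise we would have the required face. By repetition, neither row depends on $z$. For any further state $p''$, the row $T(\cdot|p'',z)$ differs from one of these two, so the same argument applies to it. Then only one parent is essential, a contradiction.

Fix such a face. For any rational vector $\lambda$, put $F_{uv}=\sum_y\lambda(y)T(y|u,v)$, and define three linear forms in $\lambda$:
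$$\alpha=F_{10}-F_{00},\qquad \beta=F_{01}-F_{00},\qquad \Delta=F_{11}-F_{10}-F_{01}+F_{00}.$$
Then $\det F=F_{00}\Delta-\alpha\beta$. Adding a constant to all entries of $\lambda$ adds it to all entries of $F$ and leaves the three forms unchanged. So we can always make $\lambda$ and $F$ positive, and then scale $\lambda$ into $[0,1]$.

If $\Delta(\nu)\ne0$ for some $\nu$, the vectors $C\mathbf 1\pm\nu$ with $C$ large give determinants of both signs. So assume $\Delta\equiv0$. Then $\alpha$ and $\beta$ are nonzero forms, and $\det F=-\alpha\beta$. If they are linearly independent, both signs occur again.

Otherwise they are proportional. Exchanging the state names of the second parent negates $\beta$, so we may assume $\beta=-\kappa\alpha$ with $\kappa>0$. Now $\det F=\kappa\alpha^2$, which gives part 1. Also
$$T(y|u,v)=p_y+\alpha_y(u-\kappa v),$$
where the numbers $\alpha_y$ sum to zero and are not all zero. Choose $y,y'$ with $\alpha_y>0>\alpha_{y'}$. Since $T$ is nonnegative, $p_y$ and $p_{y'}$ are positive. Up to scaling, let $\lambda'$ equal $1/p_y$ at $y$, $1/p_{y'}$ at $y'$, and zero elsewhere. The maximum in part 2 is then $\psi(u-\kappa v)$, where
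$$\psi(t)=1+\max\{\alpha_yt/p_y,\ \alpha_{y'}t/p_{y'}\}.$$
The function $\psi$ strictly decreases to $\psi(0)=1$ and then strictly increases. Because $-\kappa<1-\kappa<1$, we have $\psi(1-\kappa)<\max\{\psi(-\kappa),\psi(1)\}$, and both terms of this maximum exceed $1$. Hence $\psi(0)\psi(1-\kappa)<\psi(-\kappa)\psi(1)$, so the determinant is negative. □

*Proof of Theorem 1:* Membership follows from the general case [11]. For hardness, let $a>1>b$ be the cross ratios of the two matrices of Lemma 3, and take a spin system from Theorem 2.

Each vertex becomes a root, which is a MAP variable exactly when the vertex is MAP. The two sides of the bipartition get the domains of the two chosen parents. Each edge becomes a leaf with table $T$ and with the two ends as parents. Any further parents of this leaf are private observed roots, whose priors are concentrated on the states fixed in Lemma 3.

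The leaf of an $a$-edge gets evidence $\lambda$ and is summed out. The leaf of a $b$-edge gets $\lambda'$, and it is summed out or made a MAP variable as Lemma 3 prescribes. Its unobserved parents are MAP variables, so in either case it can be eliminated on its own.

Support each remaining prior on the two named states. By (1), we can choose its odds so that the resulting field is the required one. The fields and degrees are bounded, so these odds are bounded above and below by constants depending only on $T$. The MAP probability is now a computable positive multiple of the value of the spin system. Planarity and the degree bound are inherited. □

When $T$ has exactly two parents, the bound of three children is the smallest possible unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{PP}}$. With two children per root, the network is a union of paths and cycles, and MAP is in NP.

### 2.3 Results for Classes of Networks

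The *graph* of an instance is the undirected graph of its network with the observed roots deleted. Let $\Gamma$ be a finite set of tables and $\mathcal G$ a class of graphs. Write $\mathrm{MAP}(\Gamma,\mathcal G)$ for MAP on instances whose non-root tables are in $\Gamma$ and whose graph is in $\mathcal G$. Priors and soft evidence are unrestricted.

**Corollary 4** *Let $\mathcal G$ be closed under topological minors. If some table of $\Gamma$ has at least two essential parents and $\mathcal G$ has unbounded treewidth, then $\mathrm{MAP}(\Gamma,\mathcal G)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete. Otherwise it is in NP.*

*Proof:* Every planar graph is a minor of every graph of sufficiently large treewidth [13], and a minor of maximum degree three is a topological minor. So if $\mathcal G$ has unbounded treewidth, it contains all graphs produced in the proof of Theorem 1.

If no table has two essential parents, deleting the inessential arcs leaves a forest. If $\mathcal G$ has bounded treewidth, absorb the observed roots into their children, and enlarge each bag of a tree decomposition by the parents of its members. Since $\Gamma$ is finite, this bounds the treewidth of the moral graph. In both cases a guessed MAP state can be evaluated in polynomial time. □

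For many familiar tables, soft evidence is unnecessary.

**Corollary 5** *Let $T$ be a Boolean table with two parents such that the matrix $T(1|u,v)$ is positive and has negative determinant. Then MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete on planar $T$-networks of maximum degree three in which every leaf is observed to be $1$. If the entries of the matrix lie within a factor $\Lambda$ of each other, all prior odds can be kept between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, with absolute constants.*

*Proof:* Let $\chi<1$ be the cross ratio, and apply Theorem 2 with $a=1/\chi\le\Lambda^2$ and $b=\chi$. Exchange $0$ and $1$ on one side of the bipartition. Up to fields, this inverts every coupling.

The edges that now have coupling $1/\chi$ join MAP vertices. Replace each by two edges of coupling $\chi$ through a new MAP vertex of field $1/\chi$. Maximizing over that vertex gives $\max\{1,\chi^{u+v-1}\}$, which has cross ratio $1/\chi$. Every coupling is now $\chi$, so every edge can become an observed leaf. Each step changes each field by a factor $\Lambda^{\pm O(1)}$. □

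The corollary covers every leaky noisy-OR table $T(1|u,v)=1-q_0q_1^uq_2^v$ with $0<q_i<1$, whose determinant is $-q_0(1-q_1)(1-q_2)$. It also covers tables arbitrarily close to uniform, and then the priors are close to uniform too.

## 3 Hardness of Spin Systems

We prove Theorem 2 by reducing from E-MAJSAT. The MAP vertices will run a circuit. Its input contains $x$ and announced values of some sums over hidden vertices, from which it computes $N(x)$. The hidden vertices keep the announcements accurate.

Guessing counts and then checking them goes back to Torán [14], and rewarding a correctly reported count is the idea of the rational proofs of Azar and Micali [1]. De Campos [5] uses concavity in a MAP reduction to enforce an equality. Our task is to carry out such a check with one product of sums, using only fixed couplings and degree three.

Throughout, $a$ and $b$ are fixed, and $\omega>1$ is a fixed rational with $\omega^2\le\min\{a,1/b\}$.

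### 3.1 Links and Layouts

A *link of coupling $\chi$* is a path of even length, with couplings allowed by Theorem 2, such that eliminating its interior leaves a matrix of cross ratio $\chi$.

**Lemma 6** *The following links can be constructed in polynomial time:*

1. *Between MAP vertices, a link of any rational coupling $\chi\in[\omega^{-2},\omega^2]$.*
2. *Between any two vertices, for any sufficiently small rational $\varepsilon>0$, a link with hidden interior and $\varepsilon\le\chi-1\le1.01\varepsilon$.*

*The interior fields, and the fields induced on the ends through (1), lie in $[a^{-2},a]$.*

*Proof:* For part 1, use one interior MAP vertex. If $\chi\ge1$, give it field $\chi/a^2$ and two $a$-edges. The result is $\max\{1,\chi a^{u+v-2}\}=\chi^{uv}$. If $\chi<1$, give it field $1/(a\chi)$, one $a$-edge and one $b$-edge. The result is $\max\{1,a^{u-1}b^v/\chi\}=\chi^{-u}\chi^{uv}$.

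For part 2, use $d$ edges of coupling $a$ and a common interior field $h\in[1,a]$. The resulting matrix is
$$B=A(DA)^{d-1},\qquad A=\begin{pmatrix}1&1\\1&a\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&h\end{pmatrix}.$$
Its cross ratio is $1+\varepsilon_d(h)$, where $\varepsilon_d(h)=\det B/(B_{01}B_{10})>0$. The positive matrix $DA$ has two positive eigenvalues. Let $\rho(h)<1$ be their ratio. For fixed $h$ we have $\varepsilon_d(h)=\Theta(\rho(h)^d)$. Also
$$\frac{\rho(h)}{(1+\rho(h))^2}=\frac{h(a-1)}{(1+ha)^2},$$
which strictly decreases for $h\ge1$. Hence $\rho(a)<\rho(1)$.

Take the least even $d\ge2$ with $\varepsilon_d(a)\le\varepsilon$. Then $d=\Theta(\log(1/\varepsilon))$, and for small $\varepsilon$ we have $\varepsilon<\varepsilon_{d-2}(a)\le\varepsilon_d(1)$. The determinant and entries of $B$ are polynomials in $h$ of degree less than $d$ with nonnegative coefficients. So the derivative of $\ln\varepsilon_d(h)$ is at most $3d$ in absolute value on $[1,a]$. A grid on $[1,a]$ of spacing at most $1/(1000d)$, including both ends, therefore contains a suitable $h$. The induced fields lie in $[1,a]$, since each end meets one edge. □

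We may now design a planar system of maximum degree three with any couplings offered by Lemma 6. At the end we replace all its edges by links and cancel the induced fields. The result is bipartite because links have even length.

Next we represent circuits by planar quadratic penalties, in the tradition of ground-state reductions [2]. A *layout* is a plane graph of maximum degree three with some disjoint labelled triangles $(p,q,r)$ and an output vertex $o$. The other edges are *wires*. Its *penalty* is
$$P=(1-o)+\sum_{\text{wires }uv}(u-v)^2+\sum_{(p,q,r)}(1-p-q-r+pq+2pr+2qr).$$
A triangle term is $0$ when $r=\mathrm{NOR}(p,q)$, and at least $1$ otherwise. *Terminals* are designated vertices of degree one on the outer face.

**Lemma 7** *Given a Boolean circuit and a list of literals of its inputs, repetitions allowed, one can construct in polynomial time a layout whose assignments with $P=0$ correspond bijectively to the accepted inputs. In these assignments its terminals carry the listed literals, in order. Each terminal is joined by a wire to a nonterminal.*

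*Proof:* Rewrite the circuit with NOR gates and binary fan-out. Draw it in a disc, with wires taking the listed literals to the boundary. Replace every crossing by the standard planar crossover [7]. From $p,q$, this computes $t=\mathrm{XNOR}(p,q)$, then $\mathrm{XNOR}(p,t)=q$ and $\mathrm{XNOR}(t,q)=p$. Each XNOR is the planar circuit $\mathrm{NOR}(\mathrm{NOR}(p,g),\mathrm{NOR}(g,q))$ with $g=\mathrm{NOR}(p,q)$. A crossover thus enforces the two original equalities and determines its internal values. Finally, represent inputs and fan-out points by vertices, and gates by triangles with one wire at each corner. □

### 3.2 Counting with Weak Links

The next lemma recovers $N(x)$ from systems with arbitrarily weak couplings. It uses polynomial interpolation, as in [15, 16].

**Lemma 8** *From $\phi$ and $k$ one can construct in polynomial time a plane graph $G$ of maximum degree three, with $k$ terminals, that has the following property. Let $s$ bound its numbers of vertices and edges, and let $0<\eta<1$ be rational. In time polynomial in $s$ and the length of $\eta$, one can compute rationals $c_0,\dots,c_s$ and $s+1$ assignments of fields in $[1/a,a]\cap(0,2)$ to the nonterminals such that*
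$$\Big|N(x)-\sum_{j=0}^s c_jZ_j(x)\Big|\le\frac14\qquad\text{for all }x. \tag{2}$$
*Here $Z_j(x)$ is the total weight of $G$ under the $j$th fields, with all couplings $1+\eta$ and the terminals, of field $1$, set to $x$.*

*Proof:* Take a layout of $\phi$ with terminals $x_1,\dots,x_k$, and subdivide each edge once to get $G$. Put $\chi=1+\eta$. For the moment allow negative fields. Summing out a subdivision vertex of field $h$ leaves the factor $1+h\chi^{u+v}$ on its neighbors. Choose $h$ as follows.

- On a wire, take $h=-1/\chi$. The factor is a nonzero constant times $(-\chi)^u[u=v]$, where $u$ can be taken to be a nonterminal.
- On the sides $pr$ and $qr$ of a triangle, take $h=-1/\chi^2$. The factor is a nonzero constant times $y^{u+v}[uv=0]$ for some $y\ne0$.
- On the side $pq$, take $h=-1-t$ with $t=\eta^22^{-s-5}$. The factor is a nonzero constant times $y^{p+q}\zeta^{(1-p)(1-q)}$ for some $y\neq0$, where
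$$0<\zeta=\frac{t\,((1+t)\chi^2-1)}{(\eta+t\chi)^2}\le\frac{7t}{\eta^2}\le2^{-s-2}.$$

Choose the fields of the layout vertices to cancel the factors $(-\chi)^u$, $y^{u+v}$ and $y^{p+q}$. Then multiply the field of every corner $r$, and that of the output $o$, by $1/\zeta$.

Up to constants, a triangle now has weight $1$ if it computes NOR, weight $\zeta$ at $(0,0,0)$, and weight $0$ otherwise. The output contributes $\zeta^{1-o}$. So assignments with $P=0$ have weight $1$, and all others have weight in $[0,\zeta]$. After division by a known nonzero constant, the total weight is within $1/4$ of $N(x)$.

Call these fields $f_v^*$. With fields $1+\tau(f_v^*-1)$, the total weight is a polynomial in $\tau$ of degree at most $s$. Lagrange interpolation expresses its value at $\tau=1$ through its values at
$$\tau_j=\frac{j\,(1-1/a)}{s\,(1+\max_v|f_v^*-1|)},\qquad j=0,\dots,s,$$
with coefficients independent of $x$. At these points the fields lie in the required range. □

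We now fix the parameters, in the following order.

1. Let $s$ bound the length of $\phi$ and the numbers of vertices and edges of $G$, and let it exceed a sufficiently large constant depending on $a$ and $b$. Asymptotic notation refers to $s\to\infty$.
2. Let $1+\eta$ be the coupling given by Lemma 6 for $\varepsilon=2^{-6s}$. Apply Lemma 8 with this $\eta$.
3. Put
$$\mu=\frac1{16\cdot6^s\,(1+\sum_j|c_j|)},\qquad \delta=\frac{\mu^2}{3s(s^2+s+4)}.$$
4. Let $L$ be least with $(4/5)^L\le\delta/10$. For $1\le l\le L$, let $\chi_l=1+\varepsilon_l$ be the coupling given by Lemma 6 for $\varepsilon=2^{-2s}(4/5)^l$.

All these numbers have polynomial length, and $L$ is polynomial in $s$. Since $Z_j(x)\le6^s$, inequality (2) gives
$$|\ln(\hat Z_j/Z_j(x))|\le\mu\ \text{ for all }j\quad\Longrightarrow\quad\Big|N(x)-\sum_jc_j\hat Z_j\Big|\le\frac38. \tag{3}$$

### 3.3 Certifying a Sum

Fix one of the $s+1$ systems and write $Z=Z(x)$. We express $Z$ as a product of ratios, one for each edge, as is customary in counting by self-reduction [8]. We then certify each ratio.

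Call an edge of $G$ *inner* if neither end is a terminal. Order the inner edges as $e_1,\dots,e_m$, and let $G_i$ be $G$ without $e_{i+1},\dots,e_m$. Choose the order so that $e_i$ borders the outer face of $G_i$. This can be done by deleting one inner edge of the outer face at a time, since the terminal edges are pendant and enclose nothing.

Let $Z^{(i)}$ be the total weight of $G_i$ given $x$. Let $E_i$ denote expectation over the ends $(u,v)$ of $e_i$ under the normalized weights of $G_{i-1}$ given $x$. With $\ell(u,v)=1+\eta uv$, we have
$$Z^{(i)}=Z^{(i-1)}E_i\ell,\qquad Z^{(m)}=Z.$$
The number $Z^{(0)}$ factors over the vertices and is easy to compute.

For each $i$ we build $5L$ *probes*, one for each function
$$g(u,v)\in\{\chi_l^{u-v},\ \chi_l^{u},\ \chi_l^{-u},\ \chi_l^{v},\ \chi_l^{-v}\},\qquad 1\le l\le L.$$
A probe is a fresh copy of $G_{i-1}$ with hidden nonterminals. It has its own switch bit $\sigma$, and its weight is multiplied by $g(u,v)^\sigma$.

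To obtain the factor $\chi_l^{\sigma u}$, join $u$ with coupling $\chi_l$ to a new terminal carrying $\sigma$. To obtain $\chi_l^{-\sigma u}$, let the terminal carry $1-\sigma$ and divide the field of $u$ by $\chi_l$. Treat $v$ in the same way. The new edges can be drawn as the two halves of $e_i$, cut in the middle. So degrees stay at most three, and all terminals lie on the outer face.

Take all the probes together with one copy of $G$. Exactly $K_i=5L(m-i)+1$ of these copies contain $e_i$. Their combined total weight is
$$Q=(Z^{(0)})^{5Lm+1}\prod_{i=1}^m\Big((E_i\ell)^{K_i}\prod_{g\in S_i}E_ig\Big), \tag{4}$$
where $S_i$ is the set of probes for $e_i$ that are switched on.

An *announcement* is a list of $m$ probability distributions on $\{0,1\}^2$, with expectations $\hat E_1,\dots,\hat E_m$. Define $\hat Q$ by replacing each $E_i$ in (4) with $\hat E_i$, and put $\hat Z=Z^{(0)}\prod_i\hat E_i\ell$. The announcement and switches *pass* if, for every $i$ and all four pairs $(u,v)$,
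$$D_i(u,v):=K_i\Big(\frac{\ell(u,v)}{\hat E_i\ell}-1\Big)+\sum_{g\in S_i}\Big(\frac{g(u,v)}{\hat E_ig}-1\Big)\le\delta. \tag{5}$$
This test, and the numbers $\hat Q$ and $\hat Z$, are computable in polynomial time.

**Lemma 9** *For every $x$:*

1. *If an announcement and switches pass, then*
$$\ln\frac Q{\hat Q}\le s\delta-\frac1{3s}\Big(\ln\frac Z{\hat Z}\Big)^2.$$
2. *The true announcement $\hat E_i=E_i$ has polynomial length, and it passes with suitable switches.*

*Proof:* For part 1, put $y_i=\ln(E_i\ell/\hat E_i\ell)$. Then $|y_i|\le1$ and $\sum_iy_i=\ln(Z/\hat Z)$. Apply the true expectation $E_i$ to (5), and use $\ln t\le t-1$ on the probe terms. This gives
$$K_iy_i+\sum_{g\in S_i}\ln\frac{E_ig}{\hat E_ig}\ \le\ \delta-K_i(e^{y_i}-1-y_i)\ \le\ \delta-\frac{y_i^2}3 .$$
The left sides sum to $\ln(Q/\hat Q)$. The claim follows from $m\le s$ and the Cauchy–Schwarz inequality.

For part 2, the true probabilities are ratios of sums of at most $2^s$ weights, and these weights have a common denominator of polynomial length. So the true announcement has polynomial length.

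To choose the switches we use the following *greedy rule*. Suppose $t_1,\dots,t_L>0$ satisfy $t_{l+1}\ge t_l/2$, and $0\le t\le2t_1$. Then some subset has sum in $[t-t_L,t]$. Indeed, take each $t_l$ in turn if it fits. By induction the remainder is at most $2t_l$ before step $l$ and at most $t_l$ after it.

Fix $i$ and write $D_i=d_0+d_1u+d_2v+d_3uv$. With all switches off,
$$d_1=d_2=0,\qquad 0<d_3\le K_i\eta=\mathrm{poly}(s)\,2^{-6s}=o(\varepsilon_1^2).$$
Every $\hat E_ig$ is $1+o(1)$, uniformly. Switching on $\chi_l^{u-v}$ therefore lowers $d_3$ by $(1+o(1))\varepsilon_l^2$, and changes $d_1$ and $d_2$ by at most $2\varepsilon_l$ each. Since $\varepsilon_{l+1}/\varepsilon_l\ge0.79$ and $0.79^2>1/2$, the greedy rule achieves $0\le d_3\le2\varepsilon_L^2$.

Each probe used so far has $\varepsilon_l^2\le2K_i\eta$. Summing a geometric series gives
$$|d_1|,|d_2|=O(\sqrt{K_i\eta})=o(\varepsilon_1).$$
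Switching on $\chi_l^{\pm u}$ changes $d_1$ by $\pm(1+o(1))\varepsilon_l$ and leaves $d_2,d_3$ unchanged. The greedy rule, used with the appropriate sign, achieves $|d_1|\le2\varepsilon_L$. The probes $\chi_l^{\pm v}$ do the same for $d_2$.

Finally, $\hat E_iD_i=0$ by definition. Hence at every point
$$|D_i|\le|d_1|+|d_2|+|d_3|\le6\varepsilon_L\le\delta.\qquad\square$$

### 3.4 Description of the Reduction

*Proof of Theorem 2:* Carry out the construction of Section 3.3 for each of the $s+1$ systems. From now on, $Q$ and $\hat Q$ denote the products over all these systems. As a total weight, $Q$ is defined for any values of the terminals, including values that are inconsistent with each other.

Let $Q_0$ be the product of $1+f_v$ over the hidden vertices of all copies, using the fields of Lemma 8. There are polynomially many couplings and probe adjustments, and each is $1+O(2^{-2s})$. So for all terminal values and all announcements,
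$$|\ln(Q/Q_0)|,\ |\ln(\hat Q/Q_0)|\ \le\ \mathrm{poly}(s)\,2^{-2s}. \tag{6}$$

We want to divide the weight by $\hat Q$. For this purpose, put $w_l=1+2^{-s}(4/5)^l$ for $1\le l\le L$. Introduce bits $\gamma_l,\gamma_l'$, and let
$$R=\prod_lw_l^{\gamma_l-\gamma'_l}.$$
We always have $R=1+o(1)$. By (6) and the greedy rule applied to the numbers $\ln w_l$, for any $x$, announcements and switches there are bits with $|\ln(R\hat Q/Q_0)|\le\delta/10$.

Construct a polynomial-size circuit whose inputs are $x$, all switches, the bits $\gamma_l,\gamma_l'$, and all announcements, with enough bits to hold the true ones. It accepts exactly when:

- **(A)** the announcements are distributions and all tests (5) pass;
- **(B)** the integer nearest to $\sum_jc_j\hat Z_j$ exceeds $2^{n-k-1}$;
- **(C)** $1-\delta\le R\hat Q/Q_0\le1+\delta$.

Draw all the probes and copies of $G$ side by side. Their terminals lie on the outer face, and each is meant to carry a literal of $x$ or of a switch. Apply Lemma 7 to the circuit, listing these literals in matching order, and identify corresponding terminals. The resulting graph is planar and has maximum degree three.

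All vertices of this layout are MAP vertices. Give them fields and couplings whose product is a constant times $\omega^{-P}R$. The couplings needed are $\omega^2$, $\omega^{-1}$ and $\omega^{-2}$, all offered by Lemma 6. Up to a computable positive constant, a state of the MAP vertices then has total weight
$$V=\omega^{-P}\,R\,Q/Q_0.$$
We claim that $\max V>1-2\delta$ exactly when the E-MAJSAT instance is positive.

Suppose $N(x)>2^{n-k-1}$. Choose this $x$, the true announcements, switches from part 2 of Lemma 9, and bits satisfying (C). Condition (B) holds by (2), so the circuit accepts. The corresponding assignment has $P=0$ and $Q=\hat Q$. Therefore $V\ge1-\delta$.

Conversely, suppose some state has $V>1-2\delta$. If $P\ge1$, then (6) gives $V\le(1+o(1))/\omega$, which is too small. So $P=0$, the terminals are consistent, and the state encodes an accepted input. By (A), (C) and part 1 of Lemma 9, for every $j$,
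$$1-2\delta<V=\frac{R\hat Q}{Q_0}\cdot\frac Q{\hat Q}\le(1+\delta)\exp\Big(s(s+1)\delta-\frac1{3s}\Big(\ln\frac{Z_j(x)}{\hat Z_j}\Big)^2\Big).$$
Since $\ln\frac{1+\delta}{1-2\delta}\le4\delta$, it follows that
$$\Big(\ln\frac{Z_j(x)}{\hat Z_j}\Big)^2\le3s(s^2+s+4)\delta=\mu^2.$$
By (3), the integer in (B) is $N(x)$. Hence $N(x)>2^{n-k-1}$, which proves the claim.

Finally, replace every edge by its link from Lemma 6, cancel the induced fields, and rescale the threshold by the resulting constants. The graph is now bipartite, and it remains planar with maximum degree three. Its couplings are $a$ and $b$, with $b$ only between MAP vertices. Every field is a product of an absolutely bounded number of factors in $[a^{-2},a^2]$. All steps take polynomial time. □

## 4 Conclusion

With free priors and soft evidence, the $\mathrm{NP}^{\mathrm{PP}}$-completeness of MAP requires only one table that depends on two parents. It persists with two layers, a planar graph, three children per root, and nonzero priors bounded away from zero. On classes closed under topological minors, the only exceptions are networks that are effectively forests and networks of bounded treewidth, where MAP is in NP.

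The reduction uses priors with polynomially many bits and an exponentially small gap, so the results concern exact MAP. We have not determined for which tables they remain true when the priors must come from a fixed finite list.
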